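# The Ball-Proximal Point Method without Subgradients: a Short Proof of the Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ball-Proximal Point Method (BPM) repeatedly minimizes an objective over a ball around the current iterate. Gruntkowska, Li, Rane and Richtárik (2025) showed that, for a closed convex objective with a minimizer, it converges linearly and terminates in finitely many steps. Their proof, like later treatments, relies on the existence of a subgradient parallel to the step. We prove all five parts of their theorem, under the same assumptions, from a single inequality. The inequality comes from comparing the new iterate with one explicit point of the ball. No subdifferential calculus, separation theorem or optimality condition is used. The same argument gives the sharper distance estimate of Richtárik and Li (2026).

## 1 Introduction

Minimization over a ball is a basic primitive in optimization, underlying both trust-region methods and ball-oracle acceleration. The guarantees obtained by iterating it are simple to state. This note shows that they follow directly from the definition of convexity.

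### 1.1 The Ball-Proximal Point Method

Throughout, $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Its set of minimizers $\mathcal X_f$ is assumed nonempty, and its minimum value is $f_\star$. We write $B_t(x)$ for the closed Euclidean ball with center $x$ and radius $t$. Given $x_0\in\operatorname{dom}f$ and radii $t_k>0$, the method is

$$
x_{k+1}\in\operatorname{brox}^{t_k}_f(x_k),\qquad \operatorname{brox}^t_f(x):=\operatorname*{arg\,min}_{z\in B_t(x)}f(z). \tag{BPM}
$$

The iterates exist because a closed function attains its minimum on a compact ball. Each ball contains its center, so $f(x_{k+1})\le f(x_k)<\infty$.

### 1.2 Summary of contributions

1. **One elementary step.** We obtain the length of a BPM step, together with an inequality describing its progress, from one comparison point (Lemma 2.1).
2. **The full convergence theorem.** This lemma yields every part of Theorem 8.1 of Gruntkowska et al. (2025), including the statements about gradients (Section 3). The complete proof is in Appendix A. Table 1 compares its ingredients with those of earlier proofs.
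3. **Extensions.** The same argument recovers the sharper rate of Richtárik and Li (2026), and adapts to other norms and to nonpositive curvature (Appendix B).

**Table 1: What each conclusion is derived from.** A *radial subgradient* is an element of $\partial f(x_{k+1})$ that is a positive multiple of $x_k-x_{k+1}$.

| | Distances | Function values | Gradient norms |
|---|---|---|---|
| Gruntkowska et al. (2025) | radial subgradient | radial subgradient | implicit update formula |
| Richtárik and Li (2026) | radial subgradient | segment to a minimizer | radial subgradient |
| This note | Lemma 2.1 | Lemma 2.1 | Lemma 2.1 |

### 1.3 Comments on scope

The contribution is a proof, and the Euclidean rates are known. We treat the main, convex theorem of Gruntkowska et al. (2025). The ball-convex, stochastic and Bregman variants in their appendices are not considered.

## 2 BPM and Lagrange Multipliers

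Let $u\in\operatorname{brox}^t_f(x)$. The original analysis first shows that a nonoptimal $u$ lies on the boundary of the ball. It then produces a multiplier $c\ge0$ with $c(x-u)\in\partial f(u)$ (Gruntkowska et al., 2025, Theorems D.1 and D.2). This takes a relative-interior qualification, the subdifferential sum rule and a computation of the normal cone of a ball.

The convergence theorem needs less. It suffices to have information about points that are *better* than $u$. For those points, the unknown multiplier can be replaced by the explicit number $(f(x)-f(u))/t^2$.

**Lemma 2.1.** *Let $x\in\operatorname{dom}f$, $t>0$ and $u\in\operatorname{brox}^t_f(x)$. If $y$ satisfies $f(y)<f(u)$, then $\|u-x\|=t$ and*

$$
\boxed{\;t^2\big(f(u)-f(y)\big)\le\big(f(x)-f(u)\big)\,\langle u-x,\;y-u\rangle\;} \tag{1}
$$

**Remark 2.2.** Inequality (1) is not a subgradient inequality. For $f(z)=z^2$, $x=2$ and $t=1$, we have $u=1$, and (1) reads $1-y^2\le3(1-y)$. This holds at the better points $|y|<1$, but fails at $y=3/2$. Restricting to better points is what lets us avoid constructing a subgradient.

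## 3 Convergence Theory

For $x_\star\in\mathcal X_f$, put $d_k:=\|x_k-x_\star\|$ and $h_k:=f(x_k)-f_\star$.

**Theorem 3.1** (Gruntkowska et al., 2025, Theorem 8.1). *In the setting of Section 1.1, the following hold for arbitrary positive radii, every $x_\star\in\mathcal X_f$, and all $k\ge0$ and $K\ge1$.*

*(i) If $B_{t_k}(x_k)$ meets $\mathcal X_f$, then $x_{k+1}\in\mathcal X_f$.*

*(ii) If it does not, then $\|x_{k+1}-x_k\|=t_k$, and*

$$
d_{k+1}^2\le d_k^2-t_k^2,\qquad \operatorname{dist}^2(x_{k+1},\mathcal X_f)\le\operatorname{dist}^2(x_k,\mathcal X_f)-t_k^2 .
$$

*(iii) The iterate $x_K$ is optimal whenever $\sum_{k<K}t_k^2\ge\operatorname{dist}^2(x_0,\mathcal X_f)$.*

*(iv) With the factor read as $0$ when $d_{k+1}=0$,*

$$
h_{k+1}\le\Big(1+\frac{t_k}{d_{k+1}}\Big)^{-1}h_k .
$$

*(v) For differentiable $f$, we have $\|\nabla f(x_{k+1})\|\le\|\nabla f(x_k)\|$ and*

$$
\frac{\sum_{k<K}t_k\|\nabla f(x_{k+1})\|}{\sum_{k<K}t_k}\le\frac{h_0}{\sum_{k<K}t_k}.
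$$

*Proof sketch (complete proof in Appendix A).* At $y=x_\star$, the inner product in (1) must be positive, which gives (ii) and (iii). By Cauchy–Schwarz, (1) also says that $f$ cannot descend from $u$ with slope greater than $(f(x)-f(u))/t$. Descending to $x_\star$ gives (iv), and descending along $-\nabla f(u)$ gives (v).

Keeping the size of the inner product, as well as its sign, gives more.

**Corollary 3.2.** *If $x_K\notin\mathcal X_f$, then for every $k<K$ we have $h_k>h_{k+1}$ and*

$$
d_k^2-d_{k+1}^2\ge t_k^2\,\frac{h_k+h_{k+1}}{h_k-h_{k+1}}. \tag{2}
$$

*Moreover,*

$$
h_K\le h_0\prod_{k<K}\Big(1+\frac{t_k}{d_0}\Big)^{-1}
\qquad\text{and}\qquad
h_K\le h_0\exp\bigg(-\frac{2}{d_0^2}\Big(\sum_{k<K}t_k\Big)^2\bigg). \tag{3}
$$

The proof is in Appendix B. We add two comments.

- **The sharper rates need no extra tools.** The first bound in (3) is Corollary 8.2 of Gruntkowska et al. (2025). With $x_\star$ chosen as a nearest minimizer, (2) gives the multiplier-free estimate in Theorem 3.3 of Richtárik and Li (2026). For constant radii, the second bound in (3) gives the exponential rate in their Theorem 3.4.
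- **Infinite values need no special care.** The proof of Lemma 2.1 evaluates $f$ only on the triangle with vertices $x,u,y$, where it is finite. The rest of $\operatorname{dom}f$ plays no role, and neither does the dimension.

## 4 Related arguments in the literature

Carmon et al. (2020, Appendix A) analyzed the iteration of a ball oracle by comparing its output with a point on the segment from the center to a minimizer. Our comparison point adapts their idea: we aim the segment at a point of $(u,y]$ and let that point tend to $u$. Two other classical ideas are present. Pulling an infeasible point toward a strictly feasible one underlies Robinson's (1975) error bound. The ratio $(f(x)-f(u))/t$ is the usual Slater bound on the multiplier of the constraint $\|z-x\|\le t$ (see, e.g., Nedić and Ozdaglar, 2009).

The closest work is that of Richtárik and Li (2026). They use the segment argument for function values, and the radial subgradient for distances and stationarity (their Sections 2 and 3.1). They also identify $u$ as the projection of $x$ onto a sublevel set (their Proposition 1.1), which offers a separate route to (ii). Our limit along $(u,y]$ is the one used in the textbook proof of the obtuse-angle property of projections.

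Inequality (1) itself can be deduced from the radial subgradient by bounding its multiplier, and this is how Richtárik and Li obtain (2). What we add is the direct derivation of (1), which gives the step length along the way, and the observation that this one lemma suffices for the whole theorem.

Gruntkowska and Richtárik (2025) extend BPM to arbitrary norms. Babu et al. (2026) extend it to Hadamard manifolds, using Riemannian KKT conditions. Appendix B explains how the present proof applies in these settings. None of the results cited in this section is used in our proofs.

# Appendix

## A Convergence Theory: Complete Proof

**Proof of Lemma 2.1.** Put $\varepsilon:=f(u)-f(y)>0$, $y_s:=u+s(y-u)$ and $r(s):=\|y_s-x\|$. For $s\in(0,1]$, convexity gives $f(y_s)\le f(u)-s\varepsilon<f(u)$, so $y_s$ lies outside $B_t(x)$. Thus $r(s)>t\ge r(0)$, and continuity of $r$ gives $\|u-x\|=r(0)=t$.

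The convex combination $z_s:=\big(1-\frac{t}{r(s)}\big)x+\frac{t}{r(s)}\,y_s$ is at distance $t$ from $x$. Hence

$$
f(u)\le f(z_s)\le\Big(1-\frac t{r(s)}\Big)f(x)+\frac t{r(s)}\big(f(u)-s\varepsilon\big),
$$

which rearranges to

$$
t\,s\,\varepsilon\le\big(f(x)-f(u)\big)\big(r(s)-t\big). \tag{4}
$$

Divide by $s$ and let $s\downarrow0$. Since $(r(s)-t)/s\to r'(0)=\langle u-x,y-u\rangle/t$, we obtain (1). ∎

**Proof of Theorem 3.1.** Write $x=x_k$, $u=x_{k+1}$, $t=t_k$ and $\delta=f(x)-f(u)\ge0$.

(i) The minimum of $f$ over a ball that meets $\mathcal X_f$ is $f_\star$.

(ii) Here $f(x_\star)<f(u)$, so Lemma 2.1 gives $\|u-x\|=t$ and $\langle u-x,x_\star-u\rangle>0$. Therefore

$$
d_k^2=t^2+2\langle u-x,x_\star-u\rangle+d_{k+1}^2\ge t^2+d_{k+1}^2. \tag{5}
$$

Taking the infimum over $x_\star\in\mathcal X_f$ gives the second inequality.

(iii) Suppose $x_K\notin\mathcal X_f$. The values $f(x_k)$ are nonincreasing, so no earlier iterate is optimal. By (i), each of the first $K$ steps then falls under (ii). Since $\mathcal X_f$ is closed, summing gives

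$$
0<\operatorname{dist}^2(x_K,\mathcal X_f)\le\operatorname{dist}^2(x_0,\mathcal X_f)-\sum_{k<K}t_k^2,
$$

contrary to the hypothesis.

(iv) For every $y\in\operatorname{dom}f$,

$$
t\big(f(u)-f(y)\big)\le\delta\,\|y-u\|. \tag{6}
$$

This is trivial if $f(y)\ge f(u)$, and otherwise follows from Lemma 2.1 and Cauchy–Schwarz. At $y=x_\star$ it reads $t\,h_{k+1}\le(h_k-h_{k+1})\,d_{k+1}$. Equivalently, $h_{k+1}\le\frac{d_{k+1}}{d_{k+1}+t}\,h_k$, which is (iv).

(v) Take $y=u-s\nabla f(u)$ in (6), divide by $s$ and let $s\downarrow0$. This gives $t\|\nabla f(u)\|^2\le\delta\|\nabla f(u)\|$. Using $\delta\ge0$, convexity and $\|x-u\|\le t$, we get

$$
t\|\nabla f(u)\|\le\delta\le\langle\nabla f(x),x-u\rangle\le t\|\nabla f(x)\|.
$$

So the gradient norms are nonincreasing. Summing the first inequality over $k<K$ gives $\sum_{k<K}t_k\|\nabla f(x_{k+1})\|\le f(x_0)-f(x_K)\le h_0$. ∎

## B Extensions

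This appendix is not needed for Theorem 3.1.

### B.1 Sharper rates

**Proof of Corollary 3.2.** As in the proof of (iii), each of the first $K$ steps falls under (ii). Lemma 2.1 with $y=x_\star$ shows that $h_k>h_{k+1}>0$, and that the inner product in (5) is at least $t_k^2h_{k+1}/(h_k-h_{k+1})$. Substituting into (5) gives (2).

The first bound in (3) follows from (iv) and $d_{k+1}\le d_0$. For the second, apply in turn the inequality $\log a\ge2\frac{a-1}{a+1}$ for $a\ge1$, then (2), then Cauchy–Schwarz:

$$
\log\frac{h_0}{h_K}\ge2\sum_{k<K}\frac{h_k-h_{k+1}}{h_k+h_{k+1}}\ge2\sum_{k<K}\frac{t_k^2}{d_k^2-d_{k+1}^2}\ge\frac{2\big(\sum_{k<K}t_k\big)^2}{d_0^2-d_K^2}.
$$

The last denominator is at most $d_0^2$. ∎

### B.2 Beyond Euclidean geometry

The derivation of $r(0)=t$ and of (4) does not use the inner product. Moreover, (6) follows from (4) at $s=1$, because the triangle inequality gives $r(1)-t\le\|y-u\|$.

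**Arbitrary norms.** It follows that (i), the step length in (ii), and (iv) hold for any norm on $\mathbb R^d$. For (v), take $y=u-sv$ in (6) with $\|v\|=1$. Letting $s\downarrow0$ and maximizing over $v$ gives $t\|\nabla f(u)\|_*\le\delta$ in the dual norm, and the rest of the proof is unchanged. This recovers Theorem 3 of Gruntkowska and Richtárik (2025).

**Nonpositive curvature.** Let $f$ be proper, closed and geodesically convex on a CAT(0) space with metric $\rho$, such as a Hadamard manifold. Assume that a minimizer and the iterates exist. With geodesics in place of segments, the proofs of $r(s)>t=r(0)$, (4) and (6) are unchanged. For $f(y)<f(u)$ and $s\in(0,1]$, the CAT(0) inequality gives

$$
t^2<r(s)^2\le(1-s)\,t^2+s\,\rho(x,y)^2-s(1-s)\,\rho(u,y)^2.
$$

Subtracting $t^2$, dividing by $s$ and letting $s\downarrow0$ yields $\rho(x,y)^2\ge t^2+\rho(u,y)^2$. This replaces (5), so parts (i)–(iv) of Theorem 3.1 hold in this setting as well.
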